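# The sample complexity of local multi-group learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A multi-group learner is *local* if its prediction for an individual depends only on training examples from the groups to which that individual belongs. Any method that trains each group separately and combines the results at prediction time is local. We show that with $m$ groups of mass at least $\gamma$ and $m$ hypotheses, the sample complexity of local learning to excess risk $\epsilon$ is $\exp\big(\Theta\big(\sqrt{\log m\,\log(1/\gamma\epsilon)}\big)\big)$ for large $m$, in both the agnostic and group-realizable settings. Unrestricted learners need a number of examples that is only logarithmic in $m$.

## 1 Introduction

The most direct way to serve many subpopulations is to fit a model to each one. A health system may keep one registry of elderly patients and another of diabetic patients, and train a risk model on each. When a patient belongs to both, the two models must be reconciled, perhaps by a vote or by deferring to the one with the better record. This design has practical appeal: the models can be trained in parallel, and adding or deleting a record affects only people who share a registry with it.

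Multi-group learning (Rothblum and Yona, 2021) formalizes the goal of such a system. Given overlapping groups $\mathcal G$ and hypotheses $\mathcal H$, one predictor must compete on every group with the best hypothesis for that group. Tosh and Hsu (2022) achieve this with a sample size proportional to $\log(|\mathcal G||\mathcal H|)$. Their algorithms couple the groups during training, however. The influence of each group depends on how well the others already predict on it, so an example can change the prediction at a point with which it shares no group.

Tosh and Hsu also consider two ways of avoiding this coupling. The first ranks group–hypothesis pairs by an *evaluation function*, and they prove that this fails if the score uses only the mass of the group and the risk of the hypothesis on it. The second is a majority vote of per-group hypotheses in the group-realizable setting. An early version of their paper claimed that this vote matches their best rate, and the current version withdraws the analysis.

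These attempts leave room for many repairs, including richer scores, reweighted votes, confidence estimates and other combination rules. We determine the best sample complexity that any such repair can achieve.

### 1.1 Summary of results

Call a learner *local* if its prediction at $x$ is computed from $x$, a shared random seed, and the training examples that lie in some group containing $x$. The computation is otherwise unrestricted. Let $m$ bound the sizes of $\mathcal G$ and $\mathcal H$, and suppose we want excess risk $\epsilon$ on all groups of mass at least $\gamma$. Write
$$\Psi:=\sqrt{\log m\cdot\log\tfrac1{\gamma\epsilon}}.$$
Our main result is a lower bound.

**Theorem 1 (Informal).** *There are classes $\mathcal G,\mathcal H$ on which every local learner needs $e^{\Omega(\Psi)}$ examples, even if every group has mass at least $\gamma$ and a perfect hypothesis.*

On the same instances, the sleeping-experts algorithm of Tosh and Hsu needs $O(\log m/(\gamma\epsilon))$ examples. The gap is superpolynomial already for $\epsilon=1/60$ and $\gamma=1/2$, when every group contains half of the population. Thus the withdrawn guarantee for majority voting is false, and no local rule can restore it, even up to a polynomial.

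The lower bound is tight, and a suitably weighted vote attains it.

**Theorem 6 (Informal).** *In the group-realizable setting, a majority vote in which each group computes its hypothesis and its weight from its own examples succeeds with $e^{O(\Psi)}$ examples. In the agnostic setting, another local learner succeeds with $e^{O(\Psi)}$ examples.*

Finally, we let predictions depend on examples that are several overlapping groups away. Two steps suffice for a sample size polynomial in $\log m$ and $1/(\gamma\epsilon)$, but no fixed number of steps recovers the rate of unrestricted learners.

### 1.2 Related work

**Algorithms for multi-group learning.** The near-optimal algorithm of Tosh and Hsu (2022) builds on the reduction to sleeping experts of Blum and Lykouris (2020). Zhang et al. (2026) improve the rate for decision lists, and Okoroafor (2026) gives an oracle-efficient learner with near-optimal sample complexity for VC classes. In the group-realizable setting, Ardeshir et al. (2026) resolve disagreements between groups either by choosing all the hypotheses jointly or by online aggregation. All of these methods couple the groups during training.

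**Lower bounds.** The closest result is the proposition of Tosh and Hsu on evaluation functions described above. It uses a noisy example with two groups and restricts both the statistics and the form of the predictor. Our lower bound allows arbitrary use of all examples in all groups containing the test point.

For unrestricted learners, Sun et al. (2026) show that a $\sqrt{\log|\mathcal G|}$ factor in the rate is unavoidable, and Okoroafor (2026) proves a lower bound linear in the VC dimension of $\mathcal G$. Bergam et al. (2026) show that *transductive* multi-group learning can cost a factor of $\min\{|\mathcal G|,\sqrt n\}$, while the corresponding cost with i.i.d. data is polylogarithmic. Our lower bound holds with i.i.d. data. We know of no earlier bound for local learners as a class.

**Locality and random orders.** Pairing instances that differ at the test point is the standard argument for one-inclusion graphs (Haussler et al., 1994), and is also used by Bergam et al. Constructing identical local views is the standard route to lower bounds in distributed computing (Linial, 1992; Kuhn et al., 2016). Those constructions use tree-like graphs, whereas each of our views contains a constant fraction of the data. We use a random partial order instead. Its growth rule adapts that of random graph orders (Albert and Frieze, 1989), whose invariance properties are studied by Brightwell and Luczak (2011). Our upper bound uses a version of the halving argument (Littlestone, 1988).

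### 1.3 Paper outline

Section 2 defines local learners. Section 3 constructs the hard instances, Section 4 gives the matching algorithms, and Section 5 treats larger neighborhoods. The appendices contain the proofs.

## 2 Setting and notation

The learner knows a finite family $\mathcal G$ of subsets of $\mathcal X$, a finite hypothesis class $\mathcal H$, and a loss $\ell$ with values in $[0,1]$. It receives an i.i.d. sample $S=((x_i,y_i))_{i\le n}$ from an unknown distribution $\mathcal D$. Let $P(g)$ be the mass of $g$, and let $L(f\mid g)=\mathbb E[\ell(f(x),y)\mid x\in g]$. The learner *succeeds* on $\mathcal D$ if, with probability at least $9/10$, its predictor $f$ satisfies
$$L(f\mid g)\le\min_{h\in\mathcal H}L(h\mid g)+\epsilon\qquad\text{for all }g\in\mathcal G\text{ with }P(g)\ge\gamma.\tag{1}$$
In the *group-realizable* setting, labels are $\pm1$, the loss is the zero-one loss, and every group has a hypothesis with zero risk on it. Logarithms are natural unless marked otherwise.

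### 2.1 Local learners

Let $B(x)$ be the union of the groups containing $x$. The *view* $S_x$ is obtained from $S$ by replacing each example with $x_i\notin B(x)$ by a blank. A learner is *local* if
$$f(x)=\Phi(x,S_x,\omega)$$
for some function $\Phi$ and a random seed $\omega$ independent of $S$. The value of $\Phi$ may be a distribution over predictions, in which case the loss is averaged.

Suppose each group trains an arbitrary object on its own examples, and $f(x)$ is any function of $x$ and the objects of the groups containing $x$. Then the learner is local. This covers the vote $\operatorname{sign}\big(\sum_{g\ni x}\hat h_g(x)\big)$, as well as every decision list ordered by scores that each group computes from its own examples.

### 2.2 Partial orders

For a subset $J$ of a partially ordered set, $\min J$ and $\max J$ are its sets of minimal and maximal elements. A *down-set* is a subset that contains everything below each of its members. The *past* of an element is the set of elements strictly below it. An *antichain* is a set of pairwise incomparable elements.

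## 3 A lower bound for local learners

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $0<\epsilon\le1/60$, $0<\gamma\le1/2$ and $m\ge(\gamma\epsilon)^{-C}$. There are classes $\mathcal G,\mathcal H$ of size at most $m$ on a finite domain such that, for every local learner and every $n\le e^{\Psi/23}$, some group-realizable distribution with $\min_gP(g)\ge\gamma$ and some group $g^\star$ satisfy*
$$\Pr\big[L(f\mid g^\star)>\epsilon\big]\ge 1/6.$$

The group $g^\star$ is fixed before the sample is drawn. The proof also shows that two hypotheses suffice for the same lower bound in the agnostic setting.

We want many points $x\in g^\star$ to have a *twin* instance, equally likely a priori, in which $x$ has the opposite label and the same view. The view reveals every group membership of every visible example. The twins must therefore agree even on how groups that do not contain $x$ intersect $B(x)$.

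We obtain twins by cutting a partial order into a lower and an upper part. The data points are the elements next to the cut, the label of a point records its side, and the groups are antichains. Moving a point $x$ across the cut changes its label. It also removes some data points and creates others, but all of these are comparable with $x$, so they share no group with it. It remains to find a random order whose law is preserved by this move and for which few groups are needed.

### 3.1 A random partial order

Fix integers $q\ge3$ and $\lambda\ge\max\{q,10^4\}$, and set
$$p=1/q,\qquad t=\left\lceil \frac{12\log\lambda}{\log q}\right\rceil,\qquad s=2t,\qquad \Lambda=2q\lambda,\qquad M=\lambda^{t+2}.$$
For $a>0$ and a finite partial order $J$, let
$$\mu_a(J)=a\,q^{|J|}(1-p)^{|\max J|}.$$

A random order with law $\Pi(a)$ is grown in levels. Level $0$ consists of $\mathrm{Poisson}(a)$ minimal elements. Given levels $0,\dots,h$, consider each down-set $J$ that meets level $h$, and independently create $\mathrm{Poisson}(\mu_a(J))$ elements with past $J$. The new elements form level $h+1$. Every level is finite.

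Draw $U\sim\Pi(\lambda)$ and $V\sim\Pi(q\lambda)$ independently, along with independent coins $\xi_{uv}\sim\mathrm{Bernoulli}(1-p)$ for $(u,v)\in U\times V$. Define an order $Q$ on $U\sqcup V$ by keeping the order of $U$, reversing the order of $V$, and declaring
$$v<u\iff \xi_{u'v'}=1\text{ for some }u'\le_Uu\text{ and }v'\le_Vv.$$
This relation is transitive. We regard the split into the *upper part* $U$ and the *lower part* $V$ as part of $Q$.

Let $W_U$ and $W_V$ be the zeroth levels of $U$ and $V$, and let $W=W_U\cup W_V$. These are the elements next to the cut. Draw an independent uniform sign $\sigma$, and label $W_U$ with $\sigma$ and $W_V$ with $-\sigma$.

The *pointed law* of $(Q,\sigma,x)$ is defined in the same way, except that level $0$ of $U$ receives one extra distinguished element $x$ before the higher levels are grown. Let $\tau$ be the following operation: reverse the order $Q$, take $V\cup\{x\}$ as the upper part and $U\setminus\{x\}$ as the lower part, negate $\sigma$, and keep $x$ distinguished.

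**Lemma 2.** *Up to isomorphism, the pointed law is invariant under $\tau$.*

### 3.2 From antichains to groups

For a down-set $I$ of $Q$, write $F=I\cap U$ and $R=V\setminus I$. Call $I$ *admissible* if $F$ and $R$ are finite and $|F|-|R|\in\{0,1\}$. Associate with it the antichain
$$A(I)=\begin{cases}\min(Q\setminus I)&\text{if }|F|=|R|,\\ \max I&\text{if }|F|=|R|+1.\end{cases}$$
Its *trace* is $A(I)\cap W$. An element of the trace is *moved* if it lies in $F\cup R$. The unmoved elements all lie in $W_U$ in the first case and in $W_V$ in the second, so they share a label.

We say that $Q$ is *good* if the following hold.

1. $\lambda/2\le|W_U|\le3\lambda/2$ and $|W|\le\Lambda$.
2. Every trace has fewer than $t$ moved elements.
3. At most $M$ admissible down-sets have a trace with more than $s$ elements.

**Lemma 3.** *$Q$ is good with probability at least $1-10/\lambda$.*

There may be infinitely many down-sets with small traces, so we cannot make a group for each. Simply discarding them would break the symmetry between twins. We replace them by a finite list that makes all small antichains of a given size look alike.

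**Lemma 4.** *If $Q$ is good, there is a multiset $\mathcal A$ of exactly $m_0:=M\Lambda^s$ antichains in $W$ such that the number of members containing a set $T\subseteq W$ is*
$$c(T)=\begin{cases}M\Lambda^{s-|T|}&\text{if $T$ is an antichain and }|T|\le s,\\ \#\{I\text{ admissible}:T\subseteq A(I)\}&\text{otherwise.}\end{cases}\tag{2}$$
*Moreover, $W_U\in\mathcal A$, and the labels on each member are constant apart from at most $s$ points.*

### 3.3 The hard instances

The domain and the classes are fixed, and do not depend on $Q$. Let
$$\mathcal X=\big([\Lambda]\times\{0,1\}^{m_0}\big)\cup\{\star,\circ\},\qquad g_j=\{(i,b):b_j=1\}\cup\{\star\}\quad(j\in[m_0]).$$
For every sign and every $E\subseteq[\Lambda]$ with $|E|\le s$, the class $\mathcal H$ contains the hypothesis that predicts this sign at $(i,b)$ if $i\notin E$, and the opposite sign if $i\in E$. All hypotheses predict $+1$ at $\star$ and $\circ$.

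Given a good $Q$ and a sign $\sigma$, choose a uniformly random injection $\iota:W\to[\Lambda]$ and a uniformly random ordering $A_1,\dots,A_{m_0}$ of $\mathcal A$. Embed each $z\in W$ as
$$\phi(z)=\big(\iota(z),(\mathbf 1[z\in A_j])_{j\le m_0}\big).$$
The distribution $\mathcal D$ puts mass $1/(2\Lambda)$ on each $\phi(z)$, with the label of $z$. It puts mass $\gamma$ on $(\star,+1)$ and the remaining mass on $(\circ,+1)$.

Every group has mass at least $\gamma$, and $\mathcal D$ is group-realizable by Lemma 4. We take $g^\star$ to be a group $g_j$ with $A_j=W_U$. Appendix A.4 shows that, on average, a local learner errs on a constant fraction of $\phi(W_U)$.

## 4 A matching weighted majority vote

In the group-realizable setting, each group's hypothesis errs on a tiny part of that group. A vote can nevertheless fail, because the errors of many groups can accumulate inside one. To prevent this, we look for weights whose total is small but which place substantial weight on almost every point of every group.

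Let
$$\eta=\gamma\epsilon/3,\qquad k=\left\lceil\sqrt{\frac{\log m}{\log(1/\gamma\epsilon)}}\right\rceil,\qquad n_0=\lceil 2k/\eta\rceil.$$
Fix $\lceil\log_2(40m)\rceil$ disjoint blocks of $n_0$ sample indices. Let $\mathcal F$ consist of all sets of fewer than $k$ indices from a single block, including the empty set. For $Z\in\mathcal F$, let $\mathcal G_Z$ be the set of groups that contain $x_i$ for every $i\in Z$.

> **Algorithm 1: Locally weighted majority**
>
> 1. For each $g\in\mathcal G$, let $\hat h_g$ be the first hypothesis consistent with the examples in $g$.
> 2. For each $g\in\mathcal G$, set $\displaystyle w_g=\sum_{Z\in\mathcal F:\ g\in\mathcal G_Z}\frac1{|\mathcal G_Z|}$.
> 3. Return $f(x)=\operatorname{sign}\big(\sum_{g\ni x}w_g\hat h_g(x)\big)$, breaking ties in favor of $+1$.

A group earns weight for containing a few examples that not many other groups contain together. Only examples in $g$ enter the sum defining $w_g$, so the algorithm is local. Write $w(x)=\sum_{g\ni x}w_g$.

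**Lemma 5.** *Suppose $|\mathcal G|\le m$. Then $\sum_gw_g\le|\mathcal F|$. For any distribution, with probability at least $39/40$,*
$$P\big(\{x\in g: w(x)<m^{-1/k}\}\big)\le\eta\qquad\text{for all }g\in\mathcal G.$$

The ratio of the total weight to the guaranteed weight is about $(1/\eta)^km^{1/k}$, and our choice of $k$ balances these two factors. In the agnostic setting we use the same weights to sample a small subfamily that nearly covers every group, and then learn inside each sampled group.

**Theorem 6.** *There is an absolute constant $C$ with the following property. Let $\epsilon,\gamma\in(0,1/2]$, $m\ge\max\{|\mathcal G|,1/(\gamma\epsilon)\}$ and $n\ge e^{C\Psi}\log(2|\mathcal H|)$.*

*(a) Algorithm 1 succeeds on every group-realizable distribution.*

*(b) For every loss with values in $[0,1]$, some local learner succeeds on every distribution.*

Together, the two theorems give the following.

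**Corollary 7.** *In the parameter range of Theorem 1, the worst-case sample complexity of local learning over classes with $|\mathcal G|,|\mathcal H|\le m$ is $e^{\Theta(\Psi)}$, in both the agnostic and group-realizable settings.*

## 5 Larger neighborhoods

A training point is *within distance $r$* of $x$ if it can be reached from $x$ in at most $r$ steps, each of which moves to a training point that shares a group with the current point. A learner is *$r$-local* if its view at $x$ retains only these examples. The case $r=1$ is the one studied above.

One additional step removes the superpolynomial cost.

**Proposition 8.** *If $|\mathcal G|\le m$, some $2$-local learner succeeds on every distribution with $\operatorname{poly}\big(\log(2m|\mathcal H|),1/(\gamma\epsilon)\big)$ examples. Its prediction at $x$ uses no labels from outside $B(x)$.*

Unlabeled data from outside a point's groups is therefore enough to escape Theorem 1. However, no fixed radius attains the group-realizable rate $O\big(\log(|\mathcal G||\mathcal H|)/(nP(g))\big)$ of unrestricted learners.

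**Proposition 9.** *For every $r\ge1$ and infinitely many $n$, there are classes with $\log(|\mathcal G||\mathcal H|)=O(\log n)$ such that the following holds. For every $r$-local learner, some group-realizable distribution and some group $g^\star$ satisfy*
$$nP(g^\star)\ge\tfrac13n^{1/(r+1)}\qquad\text{and}\qquad\mathbb E\,L(f\mid g^\star)\ge\tfrac14.$$

## 6 Discussion and open problems

The coupling between groups in existing algorithms is necessary for their logarithmic dependence on the number of groups. Several questions remain.

**Constants.** Our bounds agree up to a constant factor in the exponent. We have not optimized this constant, and the separation we prove is asymptotic.

**Structured groups.** The hard domain contains every possible pattern of memberships. It would be useful to know which natural families, such as halfspaces or conjunctions, admit local learners with polynomial sample complexity.

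**Radius.** Propositions 8 and 9 leave a polynomial gap for each $r\ge2$. The exact trade-off between radius and sample size is open.

## A Missing proofs from Section 3

It is convenient to realize $\Pi(a)$ as follows. Name each potential element recursively by its past and a serial number. Attach an independent $\mathrm{Poisson}(\mu_a(J))$ count to every potential past $J$. An element is present if its whole past is present and its serial number is at most the count for that past. We may then reveal the counts in any adaptive order, and each count still has its Poisson law when first revealed.

### A.1 Proof of Lemma 2

Let $U'=U\setminus\{x\}$. Mark the elements of $U'$ and $V$ that are comparable with $x$ in $Q$. We claim that both $U'$ and $V$, each in its own order, are grown level by level according to the following rule, with all counts independent.

- If $J$ contains a marked element, there are $\mathrm{Poisson}(\mu_{q\lambda}(J))$ elements with past $J$, all marked.
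- Otherwise, there are $\mathrm{Poisson}(p\,\mu_{q\lambda}(J))$ unmarked and $\mathrm{Poisson}((1-p)\mu_{q\lambda}(J))$ marked elements with past $J$.

An element $v\in V$ is marked exactly when its past in $V$ contains a marked element or $\xi_{xv}=1$. The rule for $V$ thus follows from Poisson splitting.

For $U'$, reveal the counts in the order given by the levels of $U'$. An element with past $J$ in $U'$ has past $J$ or $J\cup\{x\}$ in $U$, and it is marked exactly in the second case.

If $J$ contains a marked element, only the second case is possible. Moreover, $x$ is not maximal in $J\cup\{x\}$, so the mean is
$$\mu_\lambda(J\cup\{x\})=q\mu_\lambda(J)=\mu_{q\lambda}(J).$$
If $J$ has no marked element, both cases are possible, and $x$ is an additional maximal element of $J\cup\{x\}$. The two means are
$$\mu_\lambda(J)=p\,\mu_{q\lambda}(J),\qquad \mu_\lambda(J\cup\{x\})=q(1-p)\mu_\lambda(J)=(1-p)\mu_{q\lambda}(J).$$
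This includes $J=\emptyset$, since $U$ has $\mathrm{Poisson}(\lambda)$ minimal elements besides $x$. The claim follows.

The marked orders $U'$ and $V$ are therefore identically distributed. They are independent of each other and of the coins on $U'\times V$. For $u\in U'$ and $v\in V$, we have $v<u$ exactly when both are marked or $\xi_{u'v'}=1$ for some $u'\le_{U'}u$ and $v'\le_Vv$.

This description is symmetric in $U'$ and $V$. The map $\tau$ exchanges their roles and negates the independent uniform sign, so it preserves the law. ∎

### A.2 Proof of Lemma 3

We first count down-sets in one part.

**Lemma 10.** *Under $\Pi(a)$, the expected number of pairs $(J,T)$, where $J$ is a down-set of size $j$ and $T$ is a set of $r$ minimal elements outside $J$, is at most $a^{j+r}q^{\binom j2}$.*

*Proof.* Let $K$ be a finite partial order, and select each element independently with probability $1-p$. The down-set generated by the selected elements equals $J$ with probability $(1-p)^{|\max J|}p^{|K|-|J|}$. Summing over $J$ gives
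$$\sum_{J\text{ down-set of }K}\mu_a(J)=aq^{|K|}.\tag{3}$$

It suffices to count sequences of $j+r$ distinct elements in which each of the first $j$ has its past among its predecessors, and the last $r$ are minimal. The *type* of such a sequence lists the pasts as sets of positions $J_i\subseteq[i-1]$.

A Poisson variable with mean $\mu$ has $h$-th factorial moment $\mu^h$, and different pasts have independent counts. The expected number of sequences of a given type is therefore $a^r\prod_{i\le j}\mu_a(J_i)$. Summing over $J_j,J_{j-1},\dots,J_1$ in turn and applying (3) gives $a^r\prod_{i\le j}aq^{i-1}$. ∎

For an admissible $I$, the sets $F$ and $R$ are down-sets of $U$ and $V$ in their own orders, and all coins on $F\times R$ are zero. We apply Lemma 10 to $U$ and $V$ separately, using $p^t\le\lambda^{-12}$.

*Traces containing a set $T$ of $t$ unmoved elements.* If $|F|=|R|=j$, then $T\subseteq W_U\setminus F$. The elements of $T$ are minimal in $Q\setminus I$, which contains $R$, so the coins on $T\times R$ are also zero. The expected number of such $I$ is at most
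$$\lambda^{j+t}q^{\binom j2}\cdot(q\lambda)^jq^{\binom j2}\cdot p^{(j+t)j}=\lambda^t(\lambda^2p^t)^j.$$
If $|F|=j+1$ and $|R|=j$, then $T\subseteq W_V\setminus R$ and the coins on $F\times T$ are zero. The bound is now
$$\lambda^{j+1}q^{\binom{j+1}2}\cdot(q\lambda)^{j+t}q^{\binom j2}\cdot p^{(j+1)(j+t)}=\lambda^{t+1}(\lambda^2p^t)^j.$$
The sum over $j\ge0$ and both cases is at most $4\lambda^{t+1}$. By Markov's inequality, there are more than $M$ such $I$ with probability at most $4/\lambda$.

*Traces containing a set $T$ of $t$ moved elements.* If $|F|=|R|=j$, then $T\subseteq R\cap W_V$. The elements of $T$ are maximal in $R$ in the order of $V$, so $R\setminus T$ is a down-set of $V$. The expected number of such $I$ is at most
$$\lambda^jq^{\binom j2}\cdot(q\lambda)^jq^{\binom{j-t}2}\cdot p^{j^2}=\lambda^{2j}q^{\binom{j-t}2-\binom j2}.$$
If $|F|=j$ and $|R|=j-1$, then $T\subseteq F\cap W_U$ and $F\setminus T$ is a down-set of $U$. The bound is now
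$$\lambda^jq^{\binom{j-t}2}\cdot(q\lambda)^{j-1}q^{\binom{j-1}2}\cdot p^{j(j-1)}=\lambda^{2j-1}q^{\binom{j-t}2-\binom j2}.$$
In both cases $j\ge t\ge12$, and
$$\binom j2-\binom{j-t}2=\frac{t(2j-t-1)}2\ge\frac{tj}4.$$
Each bound is thus at most $\lambda^{-j}$. Summing, condition 2 fails with probability at most $1/\lambda$.

Under condition 2, a trace with more than $s=2t$ elements has at least $t$ unmoved elements. Hence conditions 2 and 3 both hold except with probability $5/\lambda$.

Finally, $|W_U|\sim\mathrm{Poisson}(\lambda)$ and $|W|\sim\mathrm{Poisson}((q+1)\lambda)$. By Chebyshev's inequality, condition 1 fails with probability at most
$$\frac4\lambda+\frac{q+1}{(q-1)^2\lambda}\le\frac5\lambda.\qquad∎$$

### A.3 Proof of Lemma 4

Start with one copy of $A(I)\cap W$ for each admissible $I$ whose trace has more than $s$ elements. This multiset has at most $M$ members. It satisfies (2) for sets of size greater than $s$, and for sets that are not antichains, where both sides are zero.

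For $j=s,s-1,\dots,0$, add copies of each antichain $T\subseteq W$ of size $j$ until exactly $M\Lambda^{s-j}$ members contain $T$. Adding $T$ does not change the count for any other set of size at least $j$, or for any set that is not an antichain.

We must check that the count for $T$ is not already too large. For $j=s$ it is at most $M$. For $j<s$, every member that contains $T$ before this stage also contains $T\cup\{z\}$ for some $z\in W\setminus T$. The count is therefore at most
$$|W|\cdot M\Lambda^{s-j-1}\le M\Lambda^{s-j}.$$
This proves (2), and the total number of members is $c(\emptyset)=m_0$.

The down-set $I=V$ has trace $W_U$, and $|W_U|\ge\lambda/2>24\log\lambda\ge s$. Hence $W_U\in\mathcal A$. The initial members have constant labels outside their fewer than $t$ moved elements, and the added members have at most $s$ elements in total. ∎

### A.4 Proof of Theorem 1

**Parameters.** Take
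$$q=\lfloor1/(40\gamma\epsilon)\rfloor,\qquad\lambda=\lfloor e^{\Psi/23}\rfloor.$$
Since $\gamma\epsilon\le1/120$, we have $q\ge3$ and $1/(\gamma\epsilon)<40(q+1)\le q^5$. With $C=46^2$ we have $e^{\Psi/23}\ge(\gamma\epsilon)^{-2}$, so $\lambda\ge\max\{q,10^4\}$. Also $n\le\lambda$.

Because $\Lambda+1\le\lambda^3$, both $|\mathcal G|=M\Lambda^s$ and $|\mathcal H|\le2(\Lambda+1)^s$ are at most $\lambda^{8t}$. Using $t\le13\log\lambda/\log q$, we get
$$8t\log\lambda\le\frac{104\log^2\lambda}{\log q}\le\frac{520}{23^2}\log m\le\log m.$$
Both classes therefore have size at most $m$.

**Twins have the same view.** Fix a pointed triple $\theta=(Q,\sigma,x)$ such that the orders in $\theta$ and $\tau\theta$ are both good. Let $W_x$ consist of $x$ and the elements of $W$ incomparable with it.

In the terminology of Appendix A.1, $W_x\setminus\{x\}$ is the set of unmarked minimal elements of $U'$ and $V$. It is therefore the same set for $\theta$ and $\tau\theta$. Its labels are also the same, because $\tau$ both exchanges the parts and negates $\sigma$. The label of $x$ is $\sigma$ in $\theta$ and $-\sigma$ in $\tau\theta$.

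Next, $I\mapsto Q\setminus I$ is a bijection between the down-sets of the two orders. It replaces $F$ by $R\cup(\{x\}\setminus I)$ and $R$ by $F\setminus\{x\}$. It thus replaces $|F|-|R|$ by $1-(|F|-|R|)$. Reversing the order exchanges minima and maxima, so the bijection preserves both admissibility and the antichain $A(I)$.

By (2), the two instances have the same value of $c(T)$ for every $T\subseteq W_x$. Inclusion–exclusion gives
$$\#\{A\in\mathcal A:A\cap W_x=T\}=\sum_{T\subseteq T'\subseteq W_x}(-1)^{|T'\setminus T|}c(T'),$$
so they have the same multiset $\{A\cap W_x:A\in\mathcal A\}$. Since the injection and the ordering are uniform, $(\phi(z))_{z\in W_x}$ has the same law in both.

Again by (2), a point $z\in W$ shares a member of $\mathcal A$ with $x$ exactly when $z\in W_x$. Given $\phi$, the entries of the view at $\phi(x)$ are therefore independent and distributed as follows:

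- $(\star,+1)$ with probability $\gamma$;
- the labeled point $\phi(z)$ with probability $1/(2\Lambda)$, for each $z\in W_x$;
- blank otherwise.

The event that $\phi(x)$ is not sampled has the same probability in both instances, and this probability is at least $1-n/(2\Lambda)\ge11/12$. On this event, the test point and its view have the same joint law in both instances, while the correct labels are opposite.

Let $e(\theta)$ be the probability of a mistake at $\phi(x)$, averaged over the embedding, the sample and the learner's randomness. Set $e(\theta)=0$ if $Q$ is not good. We have shown that
$$e(\theta)+e(\tau\theta)\ge11/12\qquad\text{whenever both orders are good.}\tag{4}$$

**Averaging.** Write $\mathbb E^\bullet$ and $\Pr^\bullet$ for the pointed law. A size-biased $\mathrm{Poisson}(\lambda)$ variable is distributed as $1+\mathrm{Poisson}(\lambda)$, and the construction treats the elements of $W_U$ symmetrically. Hence, for every nonnegative isomorphism-invariant function $\psi$,
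$$\mathbb E\sum_{x\in W_U}\psi(Q,\sigma,x)=\lambda\,\mathbb E^\bullet\psi(Q,\sigma,x).\tag{5}$$
By (5), Cauchy–Schwarz and Lemma 3,
$$\Pr{}^\bullet[Q\text{ is not good}]\le\frac1\lambda\sqrt{(\lambda^2+\lambda)\frac{10}\lambda}\le\frac1{20}.$$
By Lemma 2, the orders in $\theta$ and $\tau\theta$ are then both good with probability at least $9/10$. Applying (5), Lemma 2 and (4) gives
$$\mathbb E\sum_{x\in W_U}e(Q,\sigma,x)=\frac\lambda2\,\mathbb E^\bullet\big[e(\theta)+e(\tau\theta)\big]\ge\frac\lambda2\cdot\frac9{10}\cdot\frac{11}{12}>\frac{3\lambda}8.$$

Let $Y$ be the total loss of $f$ on the points of $\phi(W_U)$. By the last display, we can fix a good $Q$, a sign and an embedding for which $\mathbb EY\ge3\lambda/8$. Since $Y\le3\lambda/2$, we have $\Pr[Y>\lambda/8]\ge1/6$. On that event,
$$L(f\mid g^\star)\ge\frac{Y}{2\Lambda\gamma+|W_U|}>\frac1{32q\gamma+12}\ge\epsilon,$$
because $32q\gamma\epsilon\le4/5$ and $12\epsilon\le1/5$. ∎

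One of the two hypotheses with $E=\emptyset$ is perfect on $g^\star$. Keeping only these two gives the agnostic lower bound with $|\mathcal H|=2$.

## B Missing proofs from Section 4

Write $b=m^{1/k}$ and $N=|\mathcal F|$. Under the assumptions of Theorem 6,
$$1\le\log(1/\gamma\epsilon)\le\Psi,\qquad \log m\le\Psi^2,\qquad k\log(1/\gamma\epsilon)\le2\Psi,\qquad b\le e^\Psi.$$
Moreover,
$$N\le\lceil\log_2(40m)\rceil\,(en_0/k)^k\le\lceil\log_2(40m)\rceil\,(9/\eta)^k=e^{O(\Psi)}.$$
The blocks contain $e^{O(\Psi)}$ indices in total, so they fit in the sample.

### B.1 Proof of Lemma 5

Each $Z\in\mathcal F$ with $\mathcal G_Z\ne\emptyset$ distributes one unit of weight, which proves the first claim.

Fix a group $g$ and a block. For $Z$ with $g\in\mathcal G_Z$, let $D_Z$ be the set of points of $g$ that belong to fewer than $|\mathcal G_Z|/b$ members of $\mathcal G_Z$. Start from $Z=\emptyset$ and scan the block, adding $i$ to $Z$ whenever $x_i\in D_Z$.

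The group $g$ remains in $\mathcal G_Z$ throughout. After $j\ge1$ additions we have $1\le|\mathcal G_Z|<m/b^j$. There are thus fewer than $k$ additions, and every set encountered lies in $\mathcal F$.

Let $\rho$ be the smallest value of $P(D_Z)$ among the sets encountered. At each step, the conditional probability of an addition is the current value of $P(D_Z)$. Therefore $n_0\,\mathbb E\rho\le k$, and Markov's inequality gives $\Pr[\rho>\eta]\le1/2$.

The blocks are independent. Except with probability $1/(40m)$, some $Z\in\mathcal F$ with $g\in\mathcal G_Z$ thus has $P(D_Z)\le\eta$. This $Z$ alone contributes at least $1/b$ to $w(x)$ for every $x\in g\setminus D_Z$. A union bound over $g$ completes the proof. ∎

### B.2 Proof of Theorem 6(a)

Let $\beta=\log(40m|\mathcal H|)/n$. If $\Pr[x\in g,\ h(x)\ne y]>\beta$, then $h$ is consistent with the examples in $g$ with probability at most $e^{-\beta n}$. With probability at least $39/40$, we therefore have
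$$\Pr[x\in g,\ \hat h_g(x)\ne y]\le\beta\qquad\text{for all }g.$$

If $f(x)\ne y$ and $w(x)\ge1/b$, the groups voting incorrectly at $x$ have total weight at least $1/(2b)$. Hence
$$\Pr[f(x)\ne y,\ w(x)\ge1/b]\le2b\sum_gw_g\beta\le2bN\beta\le2\eta,$$
where the last step holds for a large enough constant $C$. Combining this with Lemma 5, the errors of $f$ inside any group have mass at most $3\eta=\gamma\epsilon$. Dividing by $P(g)\ge\gamma$ gives (1). ∎

### B.3 Proof of Theorem 6(b)

The next lemma converts a small cover into a predictor. Its proof runs a version of the Prepend algorithm of Tosh and Hsu inside each group.

**Lemma 11.** *Let $K\ge1$ be an integer and $n\ge C'K^4\eta^{-3}\log(2m|\mathcal H|)$, where $C'$ is an absolute constant. Each $g'\in\mathcal G$ can compute a predictor $f_{g'}$ from its own examples so that the following holds with probability at least $39/40$. Let $g_1,\dots,g_j$ be any list of at most $K$ groups satisfying*
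$$P\big(g\setminus(g_1\cup\dots\cup g_j)\big)\le2\eta\qquad\text{for all }g\in\mathcal G.\tag{6}$$
*Let $f(x)=f_{g_i}(x)$ for the first $g_i$ containing $x$, with a fixed default if there is none. Then $f$ satisfies (1).*

*Proof.* Let $\alpha=\eta/(2K)$. Let $\mathcal E$ be the family of sets obtained by removing a union of at most $K$ groups from a group, so that $|\mathcal E|\le(m+1)^{K+1}$.

Initialize $f_{g'}$ to a fixed hypothesis. While some $E\in\mathcal E$ and $h\in\mathcal H$ satisfy
$$\frac1n\sum_{i}\mathbf 1[x_i\in E\cap g']\big(\ell(f_{g'}(x_i),y_i)-\ell(h(x_i),y_i)\big)>\alpha,$$
take the first such pair and redefine $f_{g'}$ to equal $h$ on $E$. Each update lowers $\frac1n\sum_{i:x_i\in g'}\ell(f_{g'}(x_i),y_i)$ by more than $\alpha$, so there are at most $1/\alpha$ updates.

The number of possible tuples $(f_{g'},g',E,h)$ is thus $\exp\big(O(\alpha^{-1}K\log(2m|\mathcal H|))\big)$. By Hoeffding's inequality and a union bound, with probability at least $39/40$ all the corresponding averages are within $\alpha$ of their expectations. On this event, the final predictors satisfy
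$$\mathbb E\big[\mathbf 1[x\in E\cap g']\big(\ell(f_{g'}(x),y)-\ell(h(x),y)\big)\big]\le2\alpha\qquad\text{for all }g',E,h.$$

Fix $g$ and $h$, and sum this inequality over $i\le j$ with $g'=g_i$ and $E=g\setminus(g_1\cup\dots\cup g_{i-1})$. Adding the uncovered part of $g$ gives
$$P(g)\big(L(f\mid g)-L(h\mid g)\big)\le2\alpha K+2\eta=\gamma\epsilon.\qquad∎$$

To prove the theorem, use the shared seed to select each group independently with probability $\min\{1,\,bw_g\log(40/\eta)\}$. List the selected groups in a fixed order and use the predictor of Lemma 11. Whether $g$ is selected depends only on the seed and the examples in $g$, so this learner is local.

A point with $w(x)\ge1/b$ lies in no selected group with probability at most $\eta/40$. By Markov's inequality, the uncovered points of this kind have total mass at most $\eta$, except with probability $1/40$. Together with Lemma 5, this gives (6).

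By Markov's inequality again, at most $K=\lceil40bN\log(40/\eta)\rceil=e^{O(\Psi)}$ groups are selected, except with probability $1/40$. Lemma 11 applies with this $K$ when $C$ is large enough. The four failure probabilities sum to at most $1/10$. ∎

## C Missing proofs from Section 5

### C.1 Proof of Proposition 8

Call the first $n_1=\lceil\log(40m)/\eta\rceil$ training points *anchors*. With probability at least $39/40$, every group of mass at least $\eta$ contains an anchor.

For each anchor separately, repeat the following step as long as possible. Select the first group that contains the anchor and has more than $\eta n$ examples outside the groups already selected for that anchor. Each anchor selects at most $1/\eta$ groups, so at most $K=\lceil n_1/\eta\rceil$ groups are selected in total.

Consider the sets obtained by removing at most $1/\eta$ groups from a group. If $n$ is at least a large constant times $\eta^{-3}\log(2m)$, Hoeffding's inequality shows that all their empirical masses are accurate to within $\eta$, with probability at least $39/40$. The stopping rule then gives (6) for every group containing an anchor. Groups of mass less than $\eta$ satisfy (6) trivially. Listing the selected groups in a fixed order and applying Lemma 11 yields success with $O\big(\eta^{-11}\log^5(2m|\mathcal H|)\big)$ examples.

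Whether a group $g\ni x$ is selected depends only on the anchors in $g$ and on the unlabeled points that share a group with those anchors. All of these are within distance two of $x$. The predictor $f_g$ uses only examples in $g$. ∎

### C.2 Proof of Proposition 9

As in the transductive lower bound of Bergam et al. (2026), groups will be vertices and points will be edges.

For $d\ge2$, consider the rooted tree in which all leaves have depth $r+1$ and all other vertices have degree $d$. Let $\nu\le d^{r+1}$ be its number of edges, and put $n=\lfloor \nu/2\rfloor$. The domain consists of all two-element subsets of $[\nu+1]$, and the group $g_j$ consists of those containing $j$. The class $\mathcal H$ consists of the functions that are constant apart from at most one point. Thus $\log(|\mathcal G||\mathcal H|)=O(\log n)$.

Name the vertices by a uniformly random bijection with $[\nu+1]$, and draw a uniform sign $\sigma$. Give the label $\sigma(-1)^i$ to each edge from depth $i$ to depth $i+1$, and let $\mathcal D$ be uniform on the labeled edges. All edges at a vertex except its parent edge share a label, so $\mathcal D$ is group-realizable. The group $g^\star$ of the root satisfies
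$$nP(g^\star)=nd/\nu\ge d/3\ge n^{1/(r+1)}/3.$$

Fix an edge $x$ at the root. The other edges within $r$ steps of $x$ form two complete $(d-1)$-ary trees of height $r$, one at each endpoint. Corresponding edges in these trees have opposite labels. Exchanging the vertex names of the two trees and negating $\sigma$ preserves the prior. It also preserves the name of $x$ and the set of named, labeled edges in the two trees, while reversing the label of $x$.

Consequently, given that $x$ is not sampled, its label is uniform and independent of the learner's input at $x$. This event has probability at least $1-n/\nu\ge1/2$, so the learner errs at $x$ with probability at least $1/4$. Averaging over the edges at the root, and then fixing a worst choice of names and sign, proves the claim. ∎
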